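# Utility Design with Guaranteed Pure Equilibria on Arbitrary Information Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resource allocation games in which each of $n$ agents observes only some of the others. Singh, Wesley and Brown gave a linear program (LP) for the best Price of Anarchy (PoA) of their utility generating mechanisms on any such network. Their guarantee covers only the games that happen to have a pure Nash equilibrium. We remove this condition. For every network and every nondecreasing basis function, we turn a solution of the LP into a local utility design under which every game has a pure equilibrium, and whose PoA is within a factor $O(\log n)$ of the LP guarantee. The design caps each agent's utility at a level computed from its own action set and the actions it observes, so it lies outside the original class of mechanisms. The logarithm is unavoidable: for set covering on almost every tournament, every local design that guarantees a pure equilibrium loses a factor $\Omega(\log n)$. We also characterize the original mechanisms that guarantee a pure equilibrium. For set covering on almost every tournament, the best of them loses a factor $\Theta(n)$.

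## I. Introduction

Teams of sensors, vehicles and robots often have to divide tasks without a coordinator. In the game theoretic approach, a system designer gives each agent a utility function and lets the agents settle at an equilibrium. The design is judged by its Price of Anarchy (PoA), the worst ratio of the system objective at an equilibrium to its optimum. With full information, [4] finds the best design for set covering, and [3] gives a linear program (LP) for general objectives. The games in these works are congestion games, so they have pure Nash equilibria (NE).

The situation changes when agents observe only part of the team. Bounds for valid utility games on networks appear in [5]. Singh, Wesley and Brown [1] extend the LP of [3] to every information network, and obtain the exact PoA of each mechanism and an optimal mechanism. However, the resulting games may have no pure NE, and [1, Remark 1] leaves this case open. The follow-up [2] proves existence for special networks and objectives, and otherwise excludes games without a pure NE by assumption.

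In this work, we ask how much of the LP guarantee survives if a pure NE must exist in every game. We call such designs *stable*. Our contributions are the following.

1. For every network and every nondecreasing basis function, we construct a stable local design that loses only a factor $O(\log n)$ against the LP (Theorem 1). An agent's utility in this design depends on its own action set as well as on what it observes.
2. We characterize the stable mechanisms in the class of [1] (Theorem 2). For nondecreasing concave basis functions and almost every network, they are asymptotically no better than ignoring all observations (Theorem 3).
3. We show that the logarithm in Theorem 1 cannot be improved, that utilities which are additive over resources cannot achieve it, and that monotonicity cannot be dropped (Theorem 4).

For set covering on tournaments, where exactly one agent in each pair observes the other, the results compare as follows.

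| Class of designs | Best PoA | Tournaments |
|---|---|---|
| Mechanisms, ignoring games with no pure NE [1], [2] | $1/2$ | all |
| Stable mechanisms | $(1+o(1))/n$ | almost all |
| Stable separable designs | at most $3n^{-1/4}$ | some, with $n$ the square of a prime |
| Stable local designs | $\Theta(1/\log n)$ | almost all |

Several earlier ideas enter the proofs. The authors of [6] characterize the distribution rules that guarantee pure NE as generalized weighted Shapley values. Theorem 2 works out what this means on a network. Lemma 2 is a consequence of their theorem, and we prove it directly using their inclusion–exclusion idea. For linear congestion games, [7] shows that undirected and acyclic observation graphs give pure NE while directed ones need not.

Sampling a mixed equilibrium to obtain an approximate pure one is the method of [8], where the error depends on the number of actions. Our bound depends on neither the number of actions nor the number of resources. The welfare estimate is a smoothness argument [9], [10], and the use of Ramsey's theorem to neutralize labels follows [11].

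## II. Problem Description

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of agents. A game has a finite set $\mathcal R$ of resources with values $v_r\ge0$, and nonempty action sets $\mathcal A_i\subseteq2^{\mathcal R}$. For $b\subseteq\mathcal R$ write $v(b)=\sum_{r\in b}v_r$. For an action profile $\mathbf a$, let $S_r(\mathbf a)=\{i:r\in a_i\}$. The system objective is
$$W(\mathbf a)=\sum_{r\in\mathcal R}v_r\,w(|S_r(\mathbf a)|),\tag{1}$$
and we assume that it is not identically zero. The *basis function* satisfies $w(0)=0$, $w(1)=1$ and $w(j)>0$ for $j\ge1$. For $A\subseteq N$ we abbreviate $w(|A|)$ to $w(A)$. *Set covering* is the case $w(j)=1$ for all $j\ge1$.

### A. Local Utility Functions and Stability

The information network $\mathcal N$ gives each agent $i$ a set $\mathcal N_i\ni i$ of agents that it observes. Let $k_i(S)=|(S\cap\mathcal N_i)\setminus\{i\}|$. We consider three nested classes of designs. In each, the designer knows only $w$ and $\mathcal N$.

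- A **mechanism** $f$, as in [1], assigns the utilities
$$U_i(\mathbf a)=\sum_{r\in a_i}v_r\,f_i\big(k_i(S_r(\mathbf a))\big).\tag{2}$$
The argument of $f_i$ counts the *other* observed agents, so our $f_i(k)$ is $f_i(k+1)$ in [1].
- A **separable design** assigns $U_i(\mathbf a)=\sum_{r\in a_i}v_rF_i(S_r(\mathbf a))$, where $F_i(S)$ depends only on $S\cap\mathcal N_i$.
- A **local design** is any rule that computes $U_i(\mathbf a)$ from the resources and their values, the action set $\mathcal A_i$, and the observed actions $(a_j)_{j\in\mathcal N_i}$.

A profile $\mathbf a$ is a pure NE if $U_i(\mathbf a)\ge U_i(b,\mathbf a_{-i})$ for all $i$ and all $b\in\mathcal A_i$. A distribution over profiles is a coarse correlated equilibrium (CCE) if the same inequalities hold in expectation. The PoA of a design is the infimum of $W(\mathbf a)/\max W$ over all games and all their pure NE $\mathbf a$. A game without a pure NE has no effect on this infimum.

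**Definition 1 (Stable design).** A design is *stable* if every game, with any resources, values and action sets, has a pure NE.

### B. The Linear Program

With each agent in its own class, the constraints of the LP in [1] read
$$w(B)+\sum_{i\in A}f_i(k_i(A))-\sum_{i\in B}f_i(k_i(A))\le\mu\,w(A)\qquad\text{for all }A,B\subseteq N.\tag{3}$$
By [1, Theorems 1–3], a mechanism $f$ has PoA zero if some $f_i(0)\le0$. Otherwise, its PoA is the reciprocal of the least $\mu$ for which $(\lambda_if_i)_{i\in N}$ satisfies (3) for some $\lambda_i\ge0$. The optimal PoA over mechanisms is $1/\mu^{opt}$, where $\mu^{opt}$ is the least $\mu$ for which (3) is feasible.

Taking $A=B\neq\emptyset$ in (3) gives $\mu\ge1$. Taking $A=\emptyset$ and $B=\{i\}$ gives $f_i(0)\ge1$.

## III. A Stable Design from the Linear Program

Let $g$ be a mechanism with positive values and let $\varepsilon\in(0,1/2]$. Define
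$$u_i(\mathbf a)=\sum_{r\in a_i}v_r\,g_i\big(k_i(S_r(\mathbf a))\big),\qquad \tau_i(\mathbf a_{-i})=\frac{\varepsilon\,g_i(0)}{n}\;v\Big(\bigcup_{j\in\mathcal N_i\setminus\{i\}}a_j\Big),$$
and assign agent $i$ the capped utility
$$U_i(\mathbf a)=\min\Big\{u_i(\mathbf a),\ (1-\varepsilon)\max_{b\in\mathcal A_i}u_i(b,\mathbf a_{-i})-\tau_i(\mathbf a_{-i})\Big\}.\tag{4}$$
This is a local design. The cap does not depend on $a_i$, and some action always reaches it. Hence $\mathbf a$ is a pure NE exactly when
$$u_i(\mathbf a)\ge(1-\varepsilon)\,u_i(b,\mathbf a_{-i})-\tau_i(\mathbf a_{-i})\qquad\text{for all }i\in N,\ b\in\mathcal A_i.\tag{5}$$
Our main result is the following (proof in Appendix).

**Theorem 1 (Stable design for a general network).** *Let $\mathcal N$ be any network, let $w$ be nondecreasing, and let $(f,\mu)$ satisfy (3). Fix $\varepsilon\in(0,1/2]$ and put $L=192\,\varepsilon^{-2}\ln(10n^5/\varepsilon)$. There is a positive mechanism $g$, depending only on $w,\mathcal N,f,\mu$ and $\varepsilon$, such that in every game with utilities (4):*

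*(i) a pure NE exists;*

*(ii) every CCE, and in particular every pure NE, satisfies $\mathbb E\,W(\mathbf a)\ge \max W/(2200\,L\mu)$.*

*Consequently, some stable local design has PoA at least $c/(\mu^{opt}\ln n)$, where $c>0$ is an absolute constant.*

The mechanism $g$ is a smoothed version of $f$. It changes little when a count $k$ changes by a small fraction of $k+L$. A sample from a mixed equilibrium then has fluctuations small enough to satisfy (5). The main work is to smooth $f$ at a total cost of one factor $L$, although $f$ may be negative or oscillate, and $w$ need not be concave.

**Remark 1.** The constants are large and have not been optimized, so the theorem is of asymptotic interest. It does not provide an efficient algorithm for finding the pure NE. Part (ii) does apply to the time averages of no-regret learning, since these approach the set of CCE.

**Remark 2.** If only CCE are required, nothing is lost. The constraints (3) are a smoothness certificate, so the standard argument of [9], [10] extends the bound $1/\mu$ to all CCE of $f$. The logarithm pays for purity alone.

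## IV. Stable Mechanisms

We next ask what can be done within the class (2). For $Z\subseteq N$, let $D_Z$ be the directed graph on $N$ with an arc $i\to j$ whenever $i\notin Z$ and $j\in\mathcal N_i\setminus\{i\}$. A *component* will mean a strongly connected component with at least two agents. Observation is *mutual* in a set $C$ if $j\in\mathcal N_i$ implies $i\in\mathcal N_j$ for all $i,j\in C$. Let $Z(f)$ be the set of agents whose $f_i$ is constant on $\{0,\dots,|\mathcal N_i|-1\}$.

**Theorem 2 (Characterization of stable mechanisms).** *A mechanism $f$ is stable if and only if the following holds for every component $C$ of $D_{Z(f)}$. There are numbers $\lambda_i>0$, numbers $c_i$ and a function $\varphi$ with*
$$\lambda_if_i(k)=c_i+\varphi(k)\qquad\text{for }i\in C,\ 0\le k<|\mathcal N_i|,$$
*and either*

*(a) all agents in $C$ have the same set $\mathcal N_i$, or*

*(b) observation is mutual in $C$ and $\varphi$ is linear.*

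The proof is in the Appendix. Observation is mutual in $C$ in case (a) as well.

When the sets $\mathcal N_i$ are pairwise distinct, Theorem 2 gives an exact stable counterpart of [1, Theorem 3]. Choose $Z$ so that observation is mutual in every component of $D_Z$, and choose a sign for each component. Add to (3) the linear constraints that $f_i$ is constant for $i\in Z$, and that within each component every $f_i$ is affine with slope zero or of the chosen sign.

Every feasible point is stable by (b). Conversely, every stable mechanism with positive PoA, rescaled by its optimal multipliers, is feasible for one of these choices. So the best PoA of a stable mechanism is the reciprocal of the smallest value among these finitely many LPs.

On typical networks this optimum is poor. A property holds for *almost every* network, or tournament, if it holds with probability tending to one for a uniformly random one as $n\to\infty$.

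**Theorem 3 (Stable mechanisms on typical networks).** *For almost every network, and for almost every tournament, the following holds for all nondecreasing concave $w$. The best PoA of a stable mechanism is $(1+o(1))\,w(n)/n$. The mechanism $f\equiv1$, which ignores all observations, has PoA at least $w(n)/n$.*

## V. Networks with One-Way Links

We now show that Theorem 1 is tight (proof in Appendix). For set covering on any tournament, $\mu^{opt}=2$ by [2, Theorems 2 and 4].

**Theorem 4 (Limits of stable designs).**

*(i) For set covering on almost every tournament, every stable local design has PoA at most $(1+o(1))/\log_2n$.*

*(ii) For every prime $p$ there is a tournament on $n=p^2$ agents on which every stable separable design for set covering has PoA at most $3n^{-1/4}$.*

*(iii) On the directed cycle with three agents, let $(w(1),w(2),w(3))=(1,1,\zeta)$ with $0<\zeta<1$. Then $\mu^{opt}\le4$, but every stable local design has PoA at most $\zeta/2$.*

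Thus, over nondecreasing $w$ and networks on $n$ agents, the worst ratio of the LP guarantee to the best stable guarantee is $\Theta(\log n)$. Part (i) allows utilities that use the names of resources and the agent's own action set. Part (ii) shows that the cap in (4) cannot be replaced by letting agents ignore some links or distinguish between their neighbors.

The graph parameter behind (ii) is the clique number of a tournament [12], which is known to be polynomially large for some tournaments [13]. We include a short finite-plane construction in the style of [14], and claim no novelty for that combinatorial step.

## VI. Conclusions

The LP of [1] bounds the quality of pure equilibria when they exist. For nondecreasing basis functions, we showed that it also yields, on every network, a local design for which they always exist. The loss is logarithmic and optimal in order. Within the original class of mechanisms we characterized stability exactly, and found that it can cost a factor linear in $n$.

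It remains open whether simple dynamics reach the equilibria of Theorem 1. It is also open whether the same bound is possible when utilities may not depend on the agent's own action set.

## APPENDIX

### Proof of Theorem 1

Let $H=\sum_{j=1}^n1/j$ and $J=\lceil16H\rceil$. Since $H\le1+\ln n$, we have $L\ge4J$. We use the following lemma, proved below.

**Lemma 1.** *Let $w$ be nondecreasing, let $(f,\mu)$ satisfy (3), and let $L\ge4J$. There are functions $g_i:[0,\infty)\to(0,\mu]$ such that $g_i(x)$ is nonincreasing, $(x+L)^2g_i(x)$ is nondecreasing, and for all $A,B\subseteq N$,*
$$\sum_{i\in A}g_i(k_i(A))\le33L\mu\,w(A),\tag{6}$$
$$w(B)\le4\mu\,w(A)+32\sum_{i\in B}g_i(k_i(A)).\tag{7}$$

**Part (i).** Take a mixed NE of the finite game with the uncapped utilities $u_i$, and draw $\mathbf a$ from it. We show that some outcome satisfies (5). Put
$$\delta=\varepsilon/8,\qquad\gamma=(1-\delta)^2,\qquad\eta=2e^{-\delta^2L/3}=\frac{\varepsilon}{5n^5}.$$

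*Step 1: Concentration.* For an agent $i$ and a resource $r$, the count $K_{ir}=k_i(S_r(\mathbf a))$ is a sum of independent Bernoulli variables and does not depend on $a_i$. Let $x_{ir}$ be its mean. Call $r$ *bad for $i$* if $|K_{ir}-x_{ir}|>\delta(x_{ir}+L)$. We claim that
$$\Pr[r\text{ is bad for }i]\le\eta\,x_{ir}.\tag{8}$$
Write $x=x_{ir}$ and $t=\delta(x+L)$. Bernstein's inequality bounds the probability by $2\exp(-t^2/(2x+2t/3))\le\eta$, which settles the case $x\ge1$.

If $x<1$, then a downward deviation is impossible because $\delta L\ge2$. So a bad resource has $K_{ir}\ge m:=\lceil\delta L\rceil$. This has probability at most $x^m/m!\le2x\,2^{-\delta L}\le\eta x$, and (8) follows.

Let $M_i$ be the largest value $v(b)$ of an action $b$ of an agent in $\mathcal N_i\setminus\{i\}$, with $M_i=0$ if there is no such agent. Define
$$Y_i=g_i(0)\sum_{r\text{ bad for }i}v_r,\qquad y_i=\mathbb EY_i.$$
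We have $\sum_rv_rx_{ir}=\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb E\,v(a_j)\le nM_i$. So (8) gives $y_i\le\eta\,n\,g_i(0)M_i$. By Markov's inequality and a union bound, some outcome of positive probability has $Y_i\le2ny_i$ for all $i$.

*Step 2: Comparison of actions.* If $r$ is not bad for $i$, the two monotonicity properties in Lemma 1 give $\gamma g_i(x_{ir})\le g_i(K_{ir})\le g_i(x_{ir})/\gamma$. Put $\bar u_i(b)=\sum_{r\in b}v_rg_i(x_{ir})$. Since $0<g_i\le g_i(0)$, every outcome and every $b\in\mathcal A_i$ satisfy
$$\gamma\,\bar u_i(b)-Y_i\le u_i(b,\mathbf a_{-i})\le\bar u_i(b)/\gamma+Y_i.\tag{9}$$
Now fix the outcome from Step 1. Its action $a_i$ is a best response in expectation, so taking expectations in (9) gives $\bar u_i(a_i)\ge\gamma^2\bar u_i(b)-2y_i$. Applying (9) to the fixed outcome, once for $a_i$ and once for $b$, we obtain
$$u_i(\mathbf a)\ge\gamma^4u_i(b,\mathbf a_{-i})-2y_i-2Y_i.$$
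Here $\gamma^4\ge1-\varepsilon$, and
$$2y_i+2Y_i\le5ny_i\le\varepsilon\,g_i(0)M_i/n^3.\tag{10}$$

*Step 3: The error is at most $\tau_i$.* Lemma 1 gives $g_j(k)\ge g_j(0)/n^2$ for $k\le n-1$. Since $a_j$ is a best response in expectation, $g_j(0)v(a_j)\ge g_j(0)v(b)/n^2$ for every $b\in\mathcal A_j$. Hence the resources selected by the agents in $\mathcal N_i\setminus\{i\}$ have total value at least $M_i/n^2$. The right side of (10) is therefore at most $\tau_i(\mathbf a_{-i})$, and (5) holds.

**Part (ii).** Let $\mathbf o$ maximize $W$. Apply (6) and (7) with $A=S_r(\mathbf a)$ and $B=S_r(\mathbf o)$, multiply by $v_r$, and sum over $r$. For every $\mathbf a$ this gives
$$\sum_iu_i(\mathbf a)\le33L\mu W(\mathbf a),\qquad W(\mathbf o)\le4\mu W(\mathbf a)+32\sum_iu_i(o_i,\mathbf a_{-i}).$$
Also $\sum_i\tau_i(\mathbf a_{-i})\le\varepsilon\mu W(\mathbf a)$, because $g_i(0)\le\mu$ and $w(j)\ge1$ for $j\ge1$. At a CCE, (4) gives
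$$\mathbb E\,u_i(\mathbf a)\ge\mathbb E\,U_i(\mathbf a)\ge\mathbb E\,U_i(o_i,\mathbf a_{-i})\ge(1-\varepsilon)\,\mathbb E\,u_i(o_i,\mathbf a_{-i})-\mathbb E\,\tau_i.$$
Summing over $i$ and using $\varepsilon\le1/2$ yields $\sum_i\mathbb E\,u_i(o_i,\mathbf a_{-i})\le(66L+1)\mu\,\mathbb EW$. Therefore
$$W(\mathbf o)\le(2112L+36)\mu\,\mathbb EW\le2200L\mu\,\mathbb EW.$$
The last assertion of the theorem follows by taking $\varepsilon=1/2$ and $\mu=\mu^{opt}$. ∎

**Proof of Lemma 1.** A *$p$-sample* of a set $A$ keeps each element independently with probability $p$.

*Step 1: Three consequences of the LP.* Let $f_i^+=\max\{f_i,0\}$. Apply (3) with $B=\{i\in A:f_i(k_i(A))<0\}$, and then with $A\cup B$ in place of $B$. This gives, for all $A$ and $B$,
$$\sum_{i\in A}f_i^+(k_i(A))\le\mu w(A),\tag{11}$$
$$w(B)\le\mu w(A)+\sum_{i\in B\setminus A}f_i^+(k_i(A)).\tag{12}$$
Let $1\le l\le m\le n$ and fix $B$ of size $m$. Let $\bar f$ be the average of $f_i^+(k_i(S))$ over all pairs with $i\in S\subseteq B$ and $|S|=l$. Averaging (11) gives $l\bar f\le\mu w(l)$. Averaging (12) over the subsets $A\subset B$ of size $l-1$ gives $w(m)\le\mu w(l-1)+(m-l+1)\bar f$. Hence $w(m)\le\mu w(l)(m+1)/l$, and so
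$$l\,\frac{w(m)}{2m}\le\mu w(l).\tag{13}$$

*Step 2: Levels.* For $s=0,\dots,\lfloor\log_2w(n)\rfloor$ define
$$m_s=\min\{m:w(m)\ge2^s\},\qquad\theta_s=2^{s-1}/m_s.$$
By (13),
$$l\,\theta_s\le\mu w(l)\quad\text{for }1\le l\le m_s,\qquad\text{and in particular }\theta_s\le\mu.\tag{14}$$

Fix $s$ for the rest of this step and for Steps 3 and 4. Call $A$ *small* if $\mu w(A)<2^{s-1}$. Let $z$ be the largest size of a small set, so that the small sets are exactly those of size at most $z$. Call a count $k$ *low for $i$* if $f_i^+(k)\le\theta_s$. Then
$$\text{if $A$ is small, fewer than $m_s$ agents $i$ have $k_i(A)$ low.}\tag{15}$$
Indeed, a set $B$ of $m_s$ such agents would give $2^s\le w(B)<2^{s-1}+m_s\theta_s=2^s$ by (12).

Let $d_{i,s}$ be the least $d\in\{1,\dots,|\mathcal N_i|-1\}$ such that at least $d/2$ of the counts $1,\dots,d$ are low for $i$. Put $d_{i,s}=\infty$ if there is none. We say that $A$ *triggers* $i$ if $k_i(A)\ge d_{i,s}$. Enlarging $A$ can only enlarge the set of triggered agents.

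*Step 3: A small set triggers at most $2Hm_s$ agents.* Let $A$ be small. Define a measure on its nonempty subsets by
$$\nu(A')=\int_0^1p^{|A'|}(1-p)^{|A|-|A'|}\,\frac{dp}{p}.$$
If $Q\subseteq A$ has $k$ elements and $1\le j\le k$, then
$$\nu\{A':|A'\cap Q|=j\}=\binom kj\int_0^1p^{j-1}(1-p)^{k-j}\,dp=\frac1j.$$
Taking $Q=A$ shows that the total mass is at most $H$. If $A$ triggers $i$, then the subsets $A'$ with $k_i(A')$ low for $i$ have mass at least $(d_{i,s}/2)(1/d_{i,s})=1/2$. Every $A'$ is small, so integrating (15) against $\nu$ proves the claim.

*Step 4: An exceptional set.* Start with $A_0=\emptyset$. As long as some set of size at most $z/J$ triggers more than $m_s/8$ agents not triggered by $A_0$, add that set to $A_0$. After $J$ additions, $A_0$ would be small and would trigger more than $Jm_s/8\ge2Hm_s$ agents, contrary to Step 3. So the process stops with a small $A_0$.

Let $E_s$ consist of the agents triggered by $A_0$ and the agents for which the count $0$ is low. By Step 3, and by (15) for the empty set,
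$$|E_s|\le(2H+1)m_s.\tag{16}$$
We claim that for every small $A$,
$$X=\{i\notin E_s:k_i(A)\ge4Jd_{i,s}\}\quad\text{satisfies}\quad|X|\le m_s/2.\tag{17}$$
If $A$ is empty, then so is $X$. Otherwise, let $A'$ be a $1/(4J)$-sample of $A$. By Markov's inequality, $|A'|>z/J$ with probability at most $1/4$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [15]. So $A'$ triggers each $i\in X$ with probability at least $1/2$.

It follows that some $A'$ of size at most $z/J$ triggers at least $|X|/4$ agents of $X$. None of these is triggered by $A_0$. The stopping rule gives $|X|/4\le m_s/8$, which proves (17).

*Step 5: The functions $g_i$, and the proof of (7).* With empty maxima equal to zero, put
$$e_i=\max_{s:\,i\in E_s}\theta_s,\qquad h_i(x)=\max_{s:\,i\notin E_s}\theta_s\min\Big\{1,\frac{d_{i,s}}{x+1}\Big\}^2,\qquad g_i(x)=\max\{e_i,h_i(x/L)\}.$$
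Each term in these maxima has both required monotonicity properties, so $g_i$ has them too. By (14), $0<g_i\le\mu$.

Let $B\ne\emptyset$ and choose $s$ with $2^s\le w(B)<2^{s+1}$. If $A$ is not small at level $s$, then $w(B)\le4\mu w(A)$. If it is small, then $|B|\ge m_s$ and (17) give $|B\setminus X|\ge m_s/2$.

An agent $i\notin X$ either lies in $E_s$ or has $k_i(A)<4Jd_{i,s}\le Ld_{i,s}$. In both cases $g_i(k_i(A))\ge\theta_s/4$. The sum in (7) is therefore at least $m_s\theta_s/8=2^{s-4}>w(B)/32$. This proves (7).

*Step 6: Proof of (6).* Let $0\le k<|\mathcal N_i|$, let $i\notin E_s$, and put $l=\min\{k+1,d_{i,s}\}$. The count $0$ is not low for $i$. By the minimality of $d_{i,s}$, at least $l/2$ of the counts $0,\dots,l-1$ are then not low. The numbers $j+1$ over these counts $j$ add up to at least $l(l+1)/8$. Thus
$$\sum_{j=0}^k\frac{(j+1)f_i^+(j)}{(k+1)(k+2)}\ge\frac{\theta_s\,l(l+1)}{8(k+1)(k+2)}\ge\frac{\theta_s}{8}\Big(\frac l{k+1}\Big)^2.$$
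Maximizing over $s$ shows that the left side is at least $h_i(k)/8$.

Now choose $p$ uniformly in $[0,1]$ and let $A'$ be a $p$-sample of $A$. For $i\in A$ with $k_i(A)=k$,
$$\Pr[i\in A',\ k_i(A')=j]=\binom kj\int_0^1p^{j+1}(1-p)^{k-j}\,dp=\frac{j+1}{(k+1)(k+2)}.$$
Taking the expectation of (11) for $A'$, and using $w(A')\le w(A)$, we get
$$\sum_{i\in A}h_i(k_i(A))\le8\mu w(A)\qquad\text{for all }A.\tag{18}$$

Apply (18) to a $1/(2L)$-sample $A'$ of $A$. Agent $i\in A$ is kept with probability $1/(2L)$. Independently of this, $k_i(A')\le k_i(A)/L$ with probability at least $1/2$, by Markov's inequality. Since $h_i$ is nonincreasing,
$$\sum_{i\in A}h_i(k_i(A)/L)\le32L\mu w(A).$$

It remains to bound $\sum_{i\in A}e_i$. By (16), the agents whose $e_i$ is attained at a level with $m_s\le|A|$ contribute at most
$$\sum_{s:\,2^s\le w(A)}(2H+1)2^{s-1}\le(2H+1)w(A).$$
By (14), every other agent contributes at most $\mu w(A)/|A|$. Since $2H+1+\mu\le L\mu$, inequality (6) follows. ∎

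### Proof of Theorem 2

**Sufficiency.** Process the strongly connected components of $D_{Z(f)}$, including singletons, starting from the sinks. The utilities of the agents being processed depend only on their own actions and on actions already fixed. A singleton takes a best response.

For a component $C$, the utilities $\lambda_iU_i$ have an exact potential $\sum_rv_r\Phi(S_r(\mathbf a))$ of Rosenthal's type [16]. In case (a), with common observed set $\mathcal N_C$, take
$$\Phi(S)=\sum_{i\in S\cap C}c_i+\sum_{k=0}^{|S\cap\mathcal N_C|-1}\varphi(k).$$
In case (b), let $e(S\cap C)$ be the number of unordered pairs in $S\cap C$ that observe each other, and take
$$\Phi(S)=\sum_{i\in S\cap C}\big(c_i+\varphi(1)\,k_i(S\setminus C)\big)+\varphi(1)\,e(S\cap C).$$
A maximizer of the potential is an equilibrium for $C$, and later choices do not affect it. This produces a pure NE.

**Necessity.** For a separable design and a set $T\ni i$, define
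$$q_i(T)=\sum_{S:\,i\in S\subseteq T}(-1)^{|T\setminus S|}F_i(S),\qquad\text{so that}\qquad F_i(S)=\sum_{T:\,i\in T\subseteq S}q_i(T).$$
We have $q_i(T)=0$ unless $T\subseteq\mathcal N_i$. Say that $i$ *depends on* $j\neq i$ if $q_i(T)\ne0$ for some $T\supseteq\{i,j\}$.

For a mechanism and $T\subseteq\mathcal N_i$, $q_i(T)$ is the finite difference $\Delta^{|T|-1}f_i(0)$. So the dependence relation is exactly $D_{Z(f)}$.

Let $C$ be a component. Every arc $i\to j$ inside $C$ lies on a directed cycle. By Lemma 2 below, $q_j(T)/q_i(T)>0$ whenever $T\supseteq\{i,j\}$ and $q_i(T)\ne0$. In particular $j\to i$ is an arc, so observation is mutual in $C$.

Lemma 2 for cycles of length two shows that this ratio does not depend on $T$. For longer cycles it shows that the ratios multiply to one. Hence there are $\lambda_i>0$ with
$$\lambda_iq_i(T)=\lambda_jq_j(T)\qquad\text{for all adjacent }i,j\in C\text{ and all }T\supseteq\{i,j\}.\tag{19}$$

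Put $\beta_i(m)=\lambda_i\Delta^mf_i(0)$ for $1\le m<|\mathcal N_i|$, and $\beta_i(m)=0$ for $m\ge|\mathcal N_i|$. Suppose $\beta_i(m)\ne0$ and $j\in C$ is adjacent to $i$. Choose $T\subseteq\mathcal N_i$ of size $m+1$ containing $i$ and $j$. Then (19) gives $T\subseteq\mathcal N_j$ and $\beta_j(m)=\beta_i(m)$. By connectivity, all agents of $C$ share one sequence $\beta(m)$. Newton's formula gives $\lambda_if_i(k)=\lambda_if_i(0)+\varphi(k)$, where $\varphi(k)=\sum_{m\ge1}\binom km\beta(m)$.

If $\beta(m)=0$ for all $m\ge2$, then (b) holds. Otherwise fix $m\ge2$ with $\beta(m)\neq0$. The set $T$ above can then be chosen to contain any given member of $\mathcal N_i$. So $\mathcal N_i\subseteq\mathcal N_j$ for all adjacent $i,j\in C$, and (a) holds. ∎

**Lemma 2.** *Consider a stable separable design. Let $i_1,\dots,i_m$ be distinct agents, with $m\ge2$ and indices read cyclically. Let $T_l\supseteq\{i_l,i_{l+1}\}$, and put $x_l=q_{i_l}(T_l)$ and $y_l=q_{i_{l+1}}(T_l)$. If all $x_l$ are nonzero, then all ratios $y_l/x_l$ are positive and their product is one.*

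**Proof.** We build games in which each agent has actions labeled $\sigma_i=\pm1$. The two labels may denote the same action for agents outside the cycle.

Fix distinct $i,j\in T$ and a real $t\ne0$. For each $Q\subseteq T\setminus\{i,j\}$, put $\xi_Q=\operatorname{sign}(t)(-1)^{|T|-|Q|}$ and create two resources of value $2|t|$. The agents of $Q$ use both resources in both of their actions. Agent $i$ uses the first if $\sigma_i=1$ and the second otherwise. Agent $j$ uses the first if $\sigma_j=\xi_Q$ and the second otherwise. No other agent uses them.

Agents $i$ and $j$ share one of these two resources exactly when $\xi_Q\sigma_i\sigma_j=1$. Up to a constant, agent $i$ therefore receives in total
$$|t|\,\sigma_i\sigma_j\sum_Q\xi_Q\big(F_i(Q\cup\{i,j\})-F_i(Q\cup\{i\})\big)=t\,q_i(T)\,\sigma_i\sigma_j.$$
Likewise, $j$ receives $t\,q_j(T)\sigma_i\sigma_j$ up to a constant. What any other agent receives does not depend on its own action. If $q_i(T)q_j(T)<0$, this game is matching pennies and has no pure NE. Hence $x_ly_l\ge0$ for all $l$.

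Suppose that $\prod_l|y_l|<\prod_l|x_l|$. Choose numbers $\rho_l>|y_{l-1}|/|x_l|$ with product one, and nonzero $t_l$ with $|t_l|=\rho_l|t_{l-1}|$. Choose their signs so that $t_lx_l>0$ for $l<m$ and $t_mx_m<0$. Combine the constructions for $(i_l,i_{l+1},T_l,t_l)$ on disjoint resources. Up to terms it cannot affect, agent $i_l$ receives
$$\sigma_{i_l}\big(t_lx_l\,\sigma_{i_{l+1}}+t_{l-1}y_{l-1}\,\sigma_{i_{l-1}}\big).$$
The first term strictly dominates in absolute value. A pure NE would thus need $\sigma_{i_1}=\dots=\sigma_{i_m}=-\sigma_{i_1}$, which is impossible.

So $\prod_l|y_l|\ge\prod_l|x_l|>0$. The same argument on the reversed cycle gives the opposite inequality. ∎

### Proof of Theorem 3

Call a sequence of distinct agents *consistent* if, whenever an earlier member observes a later one, the later one also observes the earlier. In either random model, a fixed sequence of length $m$ is consistent with probability at most $(3/4)^{m(m-1)/2}$. For $m=\lceil8\ln n\rceil+1$, a union bound over at most $n^m$ sequences shows that, with probability tending to one, no sequence of length $m$ is consistent.

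Let $f$ be stable with positive PoA, and let $Z=Z(f)$. List the agents outside $Z$ by strongly connected components of $D_Z$, sinks first. By Theorem 2 this sequence is consistent. Hence $|Z|\ge n-8\ln n-1$.

Suppose $(\lambda_if_i)$ satisfies (3), so that $\lambda_if_i(0)\ge1$. Taking $A=Z$ and $B=\emptyset$ gives $|Z|\le\mu w(Z)\le\mu w(n)$. The PoA is therefore at most $w(n)/(n-8\ln n-1)$.

Conversely, $f\equiv1$ is stable. Concavity gives $w(B)\le|B|$ and $|A|\le nw(A)/w(n)$. So this mechanism satisfies (3) with $\mu=n/w(n)$. ∎

### Proof of Theorem 4

Given a coloring $\chi:N\to\{1,\dots,K\}$, say that agent $i$ *misses a color* if $\chi(\mathcal N_i)\ne\{1,\dots,K\}$.

**Lemma 3.** *Suppose that in every coloring with $K$ colors, at least $m\geq1$ agents miss a color. Then every stable local design for set covering has PoA at most $K/m$.*

**Proof.** Fix a large linearly ordered set $\mathcal R$ of resources of value one. For a $K$-element set $P\subseteq\mathcal R$, let $G_P$ be the game on $\mathcal R$ in which every agent chooses a single resource from $P$. Select a pure NE of $G_P$, and let $\chi_P(i)$ be the rank in $P$ of agent $i$'s choice.

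There are at most $K^n$ possibilities for $\chi_P$. By Ramsey's theorem, if $\mathcal R$ is large enough, it contains $K(n+1)$ resources all of whose $K$-element subsets give the same coloring $\chi$. Split them into $K$ consecutive blocks, and call the members of block $c$ by the names $r_{c,0},\dots,r_{c,n}$. Let $P_0=\{r_{1,0},\dots,r_{K,0}\}$.

If agent $i$ misses a color, pick one such color $c$ and obtain $P_i$ from $P_0$ by replacing $r_{c,0}$ with $r_{c,i}$. Otherwise let $P_i=P_0$. Consider the game in which agent $i$ chooses a single resource from $P_i$, and the profile $a_i=\{r_{\chi(i),0}\}$. This profile is feasible because $i\in\mathcal N_i$.

Agent $i$ has the same action set and observes the same actions as in the selected equilibrium of $G_{P_i}$. So it is best responding, and $\mathbf a$ is a pure NE with $W(\mathbf a)\le K$. The agents that miss a color can instead take distinct resources $r_{c,i}$, so the optimum is at least $m$. ∎

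**Part (i).** Fix $\beta\in(0,1/2)$ and put
$$t=\lfloor(1-\beta)\log_2n\rfloor,\qquad K=\lceil(1+\beta)n/t\rceil,\qquad l=\lfloor\beta n/(2t)\rfloor.$$
Fix a coloring with $K$ colors and a set $X$ of $\lceil\beta n\rceil$ agents. At most $n/t$ color classes have more than $t$ members, so we can choose $l$ classes of size at most $t$. At least $\beta n/2$ agents of $X$ lie outside these classes.

In a random tournament, such an agent observes a member of a given chosen class with probability at most $1-2^{-t}$. These events involve disjoint pairs of agents and are independent. The probability that no agent of $X$ misses a color is therefore at most
$$\exp(-2^{-t}l\beta n/2)=\exp\big(-\Omega(n^{1+\beta}/\log n)\big).$$
There are at most $K^n2^n=\exp(O(n\log n))$ choices of the coloring and of $X$. Hence, with probability tending to one, at least $(1-\beta)n$ agents miss a color in every coloring. Lemma 3 bounds the PoA by
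$$\frac{(1+o(1))(1+\beta)}{(1-\beta)^2\log_2n}.$$
Since $\beta$ is arbitrary, (i) follows.

**Part (ii).** Identify the agents with the points of the affine plane over $\mathbb F_p$. Give each line an independent uniformly random linear order, and let each agent observe the agents that follow it on each line. Two points lie on exactly one line, so this is a tournament.

Let $t=\lfloor\sqrt p/3\rfloor$. The claim is trivial if $t=0$, so assume $t\ge1$. A permutation of $p$ elements with no increasing subsequence of length $t+1$ splits into $t$ decreasing subsequences. It is determined by assigning its positions and its values to those subsequences, so there are at most $t^{2p}$ such permutations.

Fix an ordering $\pi$ of the agents. The probability that a given line has no $t+1$ points on which its order agrees with $\pi$ is at most $t^{2p}/p!\le(e/9)^p\le3^{-p}$. There are more than $p^2$ lines, and $(p^2)!\,3^{-p^3}<1$. So some tournament has the following property: for every ordering $\pi$, there is a set $I$ of $t+1$ agents within which each agent observes, besides itself, only agents later in $\pi$.

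Take a stable separable design on this tournament. By Lemma 2, a cycle of dependences would force two agents to observe each other. So there is no such cycle, and we can choose $\pi$ so that each agent depends only on earlier agents. For the corresponding set $I$, we have $q_i(T)=0$ whenever $i\in T\subseteq I$ and $|T|\ge2$. Thus $F_i(I)=F_i(\{i\})$ for all $i\in I$.

Let each agent of $I$ choose between one common resource and a private resource, all of value one. Give every other agent only the empty action. The profile in which all of $I$ takes the common resource is a pure NE of value one, and the optimum is $t+1>n^{1/4}/3$.

**Part (iii).** Take $f_i(0)=1$, $f_i(1)=-1$ and $\mu=4$.

- For $A=\emptyset$, the left side of (3) is $w(B)-|B|\le0$.
- For $|A|\in\{1,2\}$, it is at most $1+3=4w(A)$.
- For $A=N$, it is $w(B)-(3-|B|)\le\zeta$.

Hence $\mu^{opt}\le4$.

Now take a stable local design, and let every agent choose one of two resources of value one. Since the cycle is odd, in a pure NE some agent $i$ selects the same resource $r$ as the agent it observes. Restrict the other two agents to the single action $\{r\}$. Agent $i$'s action set and observation are unchanged, so the profile in which everyone selects $r$ is a pure NE. Its value is $\zeta$, while the optimum is $2$. ∎
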